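# When matching pursuit shrinkage solves basis pursuit denoising in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matching pursuit shrinkage of Zeng and Malgouyres selects the atom best correlated with the residual and passes the correlation through a shrinkage function $\theta$. We ask for which dictionaries and which $\theta$ it solves basis pursuit denoising, with weight $\tau$, for every datum. We work in finite dimension, with compact symmetric dictionaries, odd shrinkage functions and exact atom selection.

The algorithm has this property if and only if $\theta$ vanishes on $[0,\tau]$ and $0<\theta(t)\le\kappa(t-\tau)$ for $t>\tau$, where $\kappa\in[0,1]$ is an explicit invariant of the dictionary. We then determine all the dictionaries with $\kappa>0$ among $C^2$ manifolds without boundary. A connected one has $\kappa>0$ exactly when it is an isoparametric submanifold or a focal manifold of one. In dimension $d$, it then satisfies $\kappa>1/\sqrt{2d}$, and this order is optimal.

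*Keywords:* Dictionary, Matching pursuit, Shrinkage, Basis pursuit, Isoparametric submanifold

## 1. Introduction

### 1.1. Recollection on $l^1$ regularization

Given a datum $v$ in a Hilbert space $\mathcal H$, unit atoms $(\psi_i)_{i\in I}$ and $\tau>0$, basis pursuit denoising (BPDN, see [4]) minimizes
$$\frac12\Big\|v-\sum_{i\in I}\lambda_i\psi_i\Big\|^2+\tau\sum_{i\in I}|\lambda_i|. \tag{1}$$
In an orthonormal basis, the solution is obtained by applying the soft thresholding $\rho_\tau(t)=\operatorname{sgn}(t)\max(|t|-\tau,0)$ to the coordinates of $v$. For the dictionary of rank-one matrices, it is obtained by applying $\rho_\tau$ to the singular values (see [3]). In both cases it can be built greedily, one atom at a time, and no step ever has to be undone.

### 1.2. The matching pursuit shrinkage

Zeng and Malgouyres [21] introduced the matching pursuit shrinkage (MPS). Table 1 recalls it with exact selection, which is the case $\alpha=1$ of their paper. The function $\theta$ is a *general shrinkage function*: it is non-decreasing and $|\theta(t)|\le|t|$.

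**Table 1.** The MPS in a dictionary $\mathcal D=-\mathcal D$.

- Set $R^0v=v$.
- For $n=0,1,\dots$
  1. choose $\psi_n\in\mathcal D$ maximizing $M_n=\langle R^nv,\psi_n\rangle$;
  2. set $s_n=\theta(M_n)$ and $R^{n+1}v=R^nv-s_n\psi_n$.

They prove that the MPS converges. They also observe that a thresholding function yields a feasible point of the Dantzig selector, and they compare the MPS with BPDN numerically. This suggests the following question.

*For which dictionaries and which shrinkage functions does the MPS return a minimizer of (1) for every datum?*

### 1.3. Other works relating greedy and convex methods

Tropp [19] gives conditions under which orthogonal matching pursuit and basis pursuit both recover sparse data. Vogt [20] shows that matching pursuit can fail where basis pursuit succeeds. For arbitrary data, Efron et al. [6] prove that the pursuit with infinitesimal steps follows the solutions of (1) when the atoms are linearly independent and satisfy a positive cone condition. We consider steps of finite length and redundant, possibly continuous, dictionaries.

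The closest work is Derksen's theory of tight norms and slope decompositions [5]. The decomposition in Lemma 1 below is his, and our dictionaries with $\kappa>0$ generate tight norms.

Convex analysis is well understood for polar group actions and isoparametric foliations (see [17,12,2,14]). In those works, the action or the foliation is given. Barnum and Hilgert [1] recover Jordan algebras from a spectral property, under a transitivity hypothesis. We assume no group action and construct the foliation from the behavior of the algorithm. To our knowledge, Theorems 1 and 2 are new.

### 1.4. Notations

Throughout, $\mathcal H$ is real and has dimension $d<\infty$, and $\theta$ is an odd general shrinkage function. A *dictionary* is a compact set $\mathcal D=-\mathcal D$ of unit vectors which spans $\mathcal H$. We write
$$\|u\|_{\mathcal D}=\max_{\psi\in\mathcal D}\langle u,\psi\rangle,\qquad A(u)=\{\psi\in\mathcal D:\langle u,\psi\rangle=\|u\|_{\mathcal D}\}.$$
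If $\psi\in A(u)$ and $t>0$, then $A(u+t\psi)=\{\psi\}$.

The dual norm $\|u\|_1$ is the least $l^1$ norm of an expansion of $u$ in $\mathcal D$. Its unit ball is $B=\operatorname{conv}\mathcal D$. A *face* is a nonempty proper face of $B$, and it is the convex hull of its atoms. We denote by $\operatorname{cone}S$ the set of non-negative combinations of elements of $S$. For $p\ne0$,
$$\operatorname{cone}A(p)=\{u:\langle u,p\rangle=\|u\|_1\|p\|_{\mathcal D}\}. \tag{2}$$
This cone is therefore closed, and $\|\cdot\|_1$ is additive on it.

Let $P_\tau$ be the nearest-point projection onto $\{p:\|p\|_{\mathcal D}\le\tau\}$. It is 1-Lipschitz and, when $\|p\|_{\mathcal D}=\tau$,
$$P_\tau(p+u)=p\iff u\in\operatorname{cone}A(p). \tag{3}$$
By Moreau's decomposition, an expansion minimizes (1) if and only if its sum is $u=v-P_\tau v$ and its $l^1$ norm is $\|u\|_1$.

### 1.5. Overview

Section 2 contains the definitions. In Section 3, we reduce the question to the value of one number $\kappa(\mathcal D)$, which is computed from the faces of $B$ in Section 4. These two sections apply to every dictionary. Sections 5 and 6 treat dictionaries which are manifolds without boundary and contain the main result, Theorem 2. Examples are given in Section 7 and perspectives in Section 8. Two technical lemmas are proved in the Appendix.

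## 2. Exact shrinkage functions and regular dictionaries

### 2.1. Definitions

**Definition 1.** The function $\theta$ is *exact* for $(\mathcal D,\tau)$ if $\sum_ns_n\psi_n=v-P_\tau v$ for every $v\in\mathcal H$ and every way of breaking ties in Table 1.

**Definition 2.** The *critical ratio* $\kappa=\kappa(\mathcal D)$ is the largest $b\ge0$ such that
$$\big\|u-b\|u\|_{\mathcal D}\,\psi\big\|_1=\|u\|_1-b\|u\|_{\mathcal D}\qquad\forall u\in\mathcal H,\ \forall\psi\in A(u). \tag{4}$$

By continuity and the triangle inequality, the admissible $b$ form an interval $[0,\kappa]$. Taking $u=\psi$ shows that $\kappa\le1$.

**Definition 3.** A dictionary is *regular* if it is a finite disjoint union of compact connected embedded $C^2$ submanifolds without boundary. Their dimensions are arbitrary, so finite dictionaries are regular.

For a regular dictionary, there is $C>0$ such that
$$|\langle w,\chi-\psi\rangle|\le C\|w\|\,\|\chi-\psi\|^2 \tag{5}$$
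whenever $\chi,\psi\in\mathcal D$ and $w$ is normal to $\mathcal D$ at $\psi$.

### 2.2. Isoparametric families

Let $L$ be a compact connected smooth submanifold of codimension $r$ in $\mathcal H$, contained in a sphere centered at $0$. We allow $L$ to be a point. It is *isoparametric* if it carries an orthonormal normal frame $e_1,\dots,e_r$ with the following property. For each $\xi\in\mathbb R^r$, the differential of $\pi_\xi=\sum_i\xi_ie_i$ maps every tangent space of $L$ into itself, with eigenvalues that are constant on $L$.

The sets $\pi_\xi(L)$ are the *leaves* of the isoparametric family. They are the parallel and focal manifolds of $L$. The normal spaces $\Sigma_w$, $w\in L$, are its *sections*, and the frame identifies each of them with $\mathbb R^r$. Every $x\in\mathcal H$ lies in a section, since $x$ is normal to $L$ where $\langle x,\cdot\rangle$ is maximal. We use two classical results.

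- **(I1)** (See [16] and [15, Ch. 6].) The leaves are compact embedded submanifolds and partition $\mathcal H$. There is a finite reflection group $W\subset O(r)$, containing at most $d-r$ reflections, such that $\pi_\xi(L)=\pi_\zeta(L)$ if and only if $\zeta\in W\xi$.
- **(I2)** (See [17]; the focal case follows by continuity.) The orthogonal projection of $\pi_\xi(L)$ onto a section is contained in $\operatorname{conv}(W\xi)$.

If a dictionary is a finite union of leaves, it thus meets every section in the same finite set $X\subset\mathbb R^r$, which we call its *trace*. By (I2), $X$ spans $\mathbb R^r$, so it is itself a dictionary.

## 3. Exactness criterion for a general dictionary

We start with a consequence of (4). Assume that $0<b\le\kappa$ and $p\neq0$, and let $0\ne u\in\operatorname{cone}A(p)$. Then
$$\psi\in A(u)\ \Longrightarrow\ \psi\in A(p)\ \text{ and }\ u-b\|u\|_{\mathcal D}\psi\in\operatorname{cone}A(p). \tag{6}$$
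Indeed, normalize $\|p\|_{\mathcal D}=1$ and put $s=b\|u\|_{\mathcal D}$. We have
$$\|u\|_1=s\langle\psi,p\rangle+\langle u-s\psi,p\rangle\le s+\|u-s\psi\|_1=\|u\|_1,$$
so both terms attain their upper bounds. Since $A(u)\subset A(p)$, we also get
$$A(p+u)=A(u),\qquad\|p+u\|_{\mathcal D}=\|p\|_{\mathcal D}+\|u\|_{\mathcal D}. \tag{7}$$

**Theorem 1.** *Let $\mathcal D$ be a dictionary and $\tau>0$. An odd general shrinkage function $\theta$ is exact if and only if*
$$\theta=0\ \text{ on }[0,\tau]\qquad\text{and}\qquad0<\theta(t)\le\kappa(\mathcal D)\,(t-\tau)\quad\forall t>\tau. \tag{8}$$
*In that case, the expansion $\sum_n s_n\psi_n$ minimizes* (1)*. In particular, an exact function exists if and only if $\kappa(\mathcal D)>0$.*

**Proof.** Assume (8). If $\|v\|_{\mathcal D}\le\tau$, the output is $0$, as required. Otherwise let $p=P_\tau v$ and $u_n=R^nv-p$. By (3), $u_0\in\operatorname{cone}A(p)$.

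If $0\neq u_n\in\operatorname{cone}A(p)$, then (7) gives $\psi_n\in A(u_n)$ and $s_n=\theta(\tau+\|u_n\|_{\mathcal D})\le\kappa\|u_n\|_{\mathcal D}$. By (6) and (4),
$$u_{n+1}\in\operatorname{cone}A(p),\qquad\|u_{n+1}\|_1=\|u_n\|_1-s_n.$$
This also holds when $u_n=0$. Hence $s_n\to0$. As $\theta$ is non-decreasing and positive beyond $\tau$, we get $u_n\to0$. Thus $\sum s_n\psi_n=u_0$ and $\sum s_n=\|u_0\|_1$.

Conversely, assume that $\theta$ is exact. A run without its first step is again a run, so
$$P_\tau\big(v-\theta(\|v\|_{\mathcal D})\psi\big)=P_\tau v\qquad\forall v\in\mathcal H,\ \forall\psi\in A(v). \tag{9}$$
For $t\ge0$, we have $P_\tau(t\psi)=\min(t,\tau)\psi$. So (9) forces $\theta=0$ on $[0,\tau]$. Moreover $\theta(t)>0$ for $t>\tau$, since otherwise the datum $t\psi$ would give the output $0$.

Let $M=\|v\|_{\mathcal D}>\tau$, $\psi\in A(v)$ and $p=P_\tau v$. The fibers of $P_\tau$ are convex. Applying (9) to $v+t\psi$ therefore shows that $t'\mapsto P_\tau(v+t'\psi)$ is constant on $[t-\theta(M),t]$ for each $t\ge0$. It is then constant on $[0,\infty)$, and $v+t\psi-p\in\operatorname{cone}A(p)$ for all $t\geq 0$. Dividing by $t\to\infty$ and using (2), we obtain $\psi\in A(p)$. We have proved
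$$A(v)\subset A(P_\tau v)\qquad\text{when }\|v\|_{\mathcal D}>\tau. \tag{10}$$

Now let $A(u)=\{\psi\}$, and choose $p$ with $\|p\|_{\mathcal D}=\tau$ and $u\in\operatorname{cone}A(p)$. For $t>0$, (3) and (10) show that $A(p+tu)$ is the set of maximizers of $\langle u,\cdot\rangle$ on $A(p)$. This set does not depend on $t$. Letting $t\to\infty$, we see that it is $\{\psi\}$.

Given $s>0$, take $t=s/\|u\|_{\mathcal D}$. Then $\|p+tu\|_{\mathcal D}=\tau+s$, and (9) yields $tu-\theta(\tau+s)\psi\in\operatorname{cone}A(p)$. By additivity of $\|\cdot\|_1$ on this cone, $u$ satisfies (4) with $b=\theta(\tau+s)/s$. For an arbitrary $u$ and $\psi\in A(u)$, we apply this to $u+\varepsilon\psi$ and let $\varepsilon\to0$. Hence $\theta(\tau+s)\le\kappa s$. □

## 4. Computation of the critical ratio

For a face $F$, let $c_F$ be its point nearest to $0$. We call $m_F=\|c_F\|^{-2}\ge1$ its *weight* and $q_F=m_Fc_F$ its *pole*. The faces of weight 1 are the atoms.

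**Definition 4.** A face $F$ is *centered* if $c_F$ is in the relative interior of $F$ and $A(c_F)=F\cap\mathcal D$. Its *asymmetry* $\operatorname{as}(F)$ is then the least $s\ge0$ such that $c_F-F\subset s(F-c_F)$.

For a centered face, $\|q_F\|_{\mathcal D}=1$, $\|q_F\|_1=\|q_F\|^2=m_F$ and $F=\{x\in B:\langle x,q_F\rangle=1\}$.

**Proposition 1.** *If $\kappa>0$, every face is centered.*

**Proof.** Let $c=c_F$ and $\psi\in A(c)$. By (4), $c=s\psi+(1-s)y$ with $0<s\le1$ and $y\in B$, where we take $y=c$ if $s=1$. Every face containing $c$ therefore contains $\psi$ and $y$.

Since $\langle c,\cdot\rangle\ge\|c\|^2$ on $F$, we must have $\langle c,\psi\rangle=\|c\|^2$. So $\|c\|_{\mathcal D}=\|c\|^2$ and $A(c)=F\cap\mathcal D$. Every face containing $c$ then contains $F$, which means that $c$ is relatively interior to $F$. □

If $F$ and $G$ are centered, then $\langle q_F,q_G\rangle=m_F\langle c_F,q_G\rangle\le m_F$, with equality if and only if $F\subset G$. Hence
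$$\langle q_F,q_G\rangle\le\min(m_F,m_G),\qquad|m_F-m_G|\le\|q_F-q_G\|^2, \tag{11}$$
with equality exactly when $F$ and $G$ are nested. In particular, nested faces of equal weight coincide.

A *chain* is a set of pairwise nested faces. The next lemma describes the slope decomposition and the singular values of [5], together with an analogue of von Neumann's trace inequality.

**Lemma 1.** *Assume that every face is centered. Each $x\in\mathcal H$ has a unique expression $x=\sum_{i=1}^ka_iq_i$, where $k\geq0$, $a_i>0$ and the $q_i$ are the poles of a chain $F_1\subsetneq\dots\subsetneq F_k$. Put $t_i=a_i+\dots+a_k$, $t_{k+1}=0$ and*
$$\sigma(x)=\sum_{i=1}^ka_i\mathbf 1_{[0,m_{F_i}]}\in L^2(0,\infty).$$

1. *We have $\|\sigma(x)\|=\|x\|$ and $\|\sigma(x)-\sigma(y)\|\le\|x-y\|$. Equality holds if and only if the union of the chains of $x$ and $y$ is a chain. We then call $x$ and $y$* compatible.
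2. *If $x\ne0$, then $\|x\|_{\mathcal D}=t_1$, $A(x)=F_1\cap\mathcal D$, and $F_k$ is the smallest face whose cone contains $x$.*
3. *If $t_{i+1}\le\tau\le t_i$, then $P_\tau x=(\tau-t_{i+1})q_i+\sum_{j>i}a_jq_j$.*

**Proof.** Choose a face $F$ with $x\in\operatorname{cone}F$, and subtract from $x$ the largest multiple of $q_F$ that keeps it in this cone. The remainder is zero or lies in the cone of a smaller face. Induction on $\dim F$ gives an expression.

For any expressions of $x$ and $y$, (11) gives $\langle x,y\rangle\le\langle\sigma(x),\sigma(y)\rangle$, with equality exactly when the union of the chains is a chain. This proves item 1. Applied to two expressions of the same vector, it also proves uniqueness.

The first two claims of item 2 hold because $F_1\cap\mathcal D=\bigcap_iA(q_i)$. The third holds because $x/\|x\|_1$ is a convex combination of the $c_{F_i}$ with positive coefficients. Item 3 follows from item 2 and (3). □

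Compatibility is a closed relation, by item 1. The chain of a sum of two compatible vectors is the union of their chains.

**Proposition 2.** *If every face is centered, then*
$$\kappa(\mathcal D)=\inf_F\frac{m_F}{1+\operatorname{as}(F)}. \tag{12}$$

**Proof.** Let $0<b\le1$. We claim that (4) is equivalent to
$$q_F-b\psi\in\operatorname{cone}F\qquad\text{for every face }F\text{ and every }\psi\in F\cap\mathcal D. \tag{13}$$
Necessity is (6) with $u=p=q_F$. Conversely, if $u=\sum_{i\le k} a_iq_i$ and $\psi\in A(u)$, then
$$u-b\|u\|_{\mathcal D}\psi=\sum_ia_i(q_i-b\psi)\in\operatorname{cone}F_k,$$
and $\|\cdot\|_1$ is additive on this cone.

Finally, $q_F-b\psi=(m_F-b)c_F+b(c_F-\psi)$. So (13) holds for $F$ if and only if $b\operatorname{as}(F)\le m_F-b$. □

**Remark 1.** With an exact $\theta$, the feasible point of [21, Remark 5] is optimal for the Dantzig selector. This is the tightness property of [5]. To check it, let $u=v-P_\tau v\ne0$, and let $q_i$ be the pole in item 3 of Lemma 1. If $\|v-u'\|_{\mathcal D}\le\tau$, then
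$$\|u'\|_1\ge\langle q_i,u'\rangle\ge\langle q_i,v\rangle-\tau\|q_i\|_1=\langle q_i,u\rangle=\|u\|_1.$$

## 5. Properties specific to regular dictionaries

In this section, $\mathcal D$ is regular and $\kappa>0$. The dual of a face $F$ is
$$F^\diamond=\{p:\|p\|_{\mathcal D}\le1\text{ and }\langle p,\cdot\rangle=1\text{ on }F\}.$$

**Proposition 3.** *Each pole $q_F$ lies in the relative interior of $F^\diamond$, and the weights $m_F$ take finitely many values.*

**Proof.** We show by induction on $k$ that there is $\varrho_k\in(0,1]$ with $\|c_G-c_F\|\ge\varrho_k$ whenever $G\subsetneq F$ and $\dim F\le k$. For $k=0$, there is nothing to prove.

Assume that $\varrho_k$ exists, and let $\dim F\le k$. Let $Z$ be the linear span of $F^\diamond-q_F$. Every $p\in F^\diamond$ attains its maximum over $\mathcal D$ at each atom of $F$. So every $w\in Z$ is orthogonal to these atoms and normal to $\mathcal D$ at them. By (5) and Lemma 2 (see Appendix),
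$$\langle w,\chi\rangle\le C\|w\|\operatorname{dist}(\chi,F\cap\mathcal D)^2\le\frac{\|w\|}{\varepsilon_k}\big(1-\langle q_F,\chi\rangle\big)\qquad\forall\chi\in\mathcal D,$$
where $\varepsilon_k=\kappa\varrho_k^4/(100C)$. Therefore
$$q_F+w\in F^\diamond\qquad\text{for }w\in Z,\ \|w\|\le\varepsilon_k. \tag{14}$$

If $F\subsetneq F'$, then $w=q_{F'}-q_F\in Z$. Testing on an atom of $F'\setminus F$ shows that $q_F+tw\notin F^\diamond$ for $t>1$. So $m_{F'}-m_F=\|w\|^2\ge\varepsilon_k^2$. The weights are bounded by $\bar m=\max\{\|p\|^2:\|p\|_{\mathcal D}\le1\}$, hence
$$\|c_F-c_{F'}\|^2=\frac1{m_F}-\frac1{m_{F'}}\ge\frac{\varepsilon_k^2}{\bar m^2}.$$
This completes the induction. Now (14) proves the first statement. We have also found $\gamma\in(0,1]$ such that the weights of distinct nested faces differ by at least $\gamma$.

Fix a pole $q^0$ and let $\|x-q^0\|<\sqrt\gamma/4$. The function $\sigma(x)$ takes each value $t_i$ on an interval of length at least $\gamma$, whereas $\sigma(q^0)$ takes only the values $0$ and $1$. By item 1 of Lemma 1, no $t_i$ lies in $[1/4,3/4]$. Since $t_1>3/4$, item 3 shows that
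$$q(x)=2(P_{3/4}x-P_{1/4}x)$$
is a pole. The map $q$ is 4-Lipschitz and fixes the poles. By (11),
$$\big|\|q(x)\|^2-\|q(x')\|^2\big|\le16\|x-x'\|^2$$
on this ball. So $\|q(\cdot)\|^2$ has zero derivative and is constant there. Two poles at distance less than $\sqrt\gamma/4$ thus have the same weight. As the set of poles is bounded, the second statement follows. □

We can now write $\sigma(x)=\sum_ma_m(x)\mathbf 1_{[0,m]}$, where $m$ runs over a fixed finite set. The coefficients $a_m$ are Lipschitz functions on $\mathcal H$.

Let $N(y)$ denote the linear span of the vectors compatible with $y$.

**Proposition 4.** *Let $Y$ be a nonempty level set of $\sigma$. There is $\delta>0$ such that, for all $y\in Y$ and $\|x\|\le\delta$:*

1. *every weight in the chain of $y$ occurs in the chain of $y+x$;*
2. *if $x\in N(y)$, then $y+x$ is compatible with $y$.*

**Proof.** Since the $a_m$ are Lipschitz and constant on $Y$, we can choose $\delta$ satisfying item 1. Item 2 is trivial for $y=0$, so let $y$ have the chain $F_1,\dots,F_k$ with $k\geq 1$. For $0\le i\le k$, put
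$$\Gamma_i=\operatorname{cone}F_i^\diamond\cap\operatorname{cone}F_{i+1},$$
with the conventions $\operatorname{cone}F_0^\diamond=\operatorname{cone}F_{k+1}=\mathcal H$ and $q_0=q_{k+1}=0$. By Lemma 1, $\Gamma_i$ consists of the vectors whose chain lies between $F_i$ and $F_{i+1}$. The vectors compatible with $y$ therefore form the convex cone $\Gamma=\Gamma_0+\dots+\Gamma_k$.

By Propositions 1 and 3, $q_i+q_{i+1}$ is relatively interior to both cones defining $\Gamma_i$, hence to $\Gamma_i$. So $\sum_iq_i$ is relatively interior to $\Gamma$. As $y-\varepsilon\sum_iq_i\in\Gamma$ for small $\varepsilon>0$, so is $y$. This proves item 2 for all sufficiently small $x\in N(y)$, at any $y\in\mathcal H$.

Now let $x\in N(y)$ with $\|x\|\le\delta$. The $t\in[0,1]$ such that $y+tx\in\Gamma$ form an interval $[0,t_0]$ with $t_0>0$. By item 1, the chain of $y'=y+t_0x$ contains that of $y$. Also $x=(y'-y)/t_0\in N(y')$. So $y'+\varepsilon x$ is compatible with $y'$, and hence with $y$, for small $\varepsilon$. This forces $t_0=1$. □

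## 6. Characterization of the regular dictionaries

**Theorem 2.** *A regular dictionary $\mathcal D$ admits an exact shrinkage function if and only if both of the following conditions hold:*

1. *$\mathcal D$ is a finite union of leaves of an isoparametric family;*
2. *all the faces of the polytope $\operatorname{conv}X$ are centered, where $X$ is the trace of $\mathcal D$.*

*In that case $\kappa(\mathcal D)=\kappa(X)$, which is the finite minimum given by* (12).

**Proof.** We first show that condition 1 implies $\kappa(\mathcal D)=\kappa(X)$. By (I2), the projection of $B$ onto a section is $\operatorname{conv}X$. So the two norms defined by $\mathcal D$ restrict on the section to the two norms defined by $X$, and $\kappa(\mathcal D)\le\kappa(X)$.

Conversely, let $\psi\in A(u)$ and take a section containing $u+\psi$. This section meets $A(u+\psi)=\{\psi\}$, so it contains both $\psi$ and $u$. Hence $\kappa(\mathcal D)\ge\kappa(X)$.

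By Propositions 1 and 2, condition 2 means that $\kappa(X)>0$. In view of Theorem 1, it remains to prove that $\kappa(\mathcal D)>0$ implies condition 1.

*Step 1: construction of $L$.* Let $r$ be the largest length of a chain, and let $m_1<\dots<m_r$ be the weights of one chain of this length. The vectors whose chain has these weights form an open set, because the $a_m$ are continuous and $r$ is maximal. Let $\Omega$ be a connected component of this set. For $v\in\Omega$, with $q_0=0$ and $m_0=0$, put
$$e_i(v)=\frac{q_i(v)-q_{i-1}(v)}{\sqrt{m_i-m_{i-1}}},\qquad f_i(v)=t_i(v)\sqrt{m_i-m_{i-1}}.$$
By (11), the $e_i(v)$ are orthonormal, and $v=\sum_if_i(v)e_i(v)$. Their span $\Sigma_v$ equals $N(v)$, since the chain of $v$ cannot be extended.

By items 1 and 3 of Lemma 1, $f=(f_1,\dots,f_r)$ is 1-Lipschitz and the $e_i$ are locally Lipschitz. The chain is constant on a neighborhood of $v$ in $\Sigma_v$, so $f_i$ grows at unit rate in the direction $e_i(v)$. Thus $\nabla f_i=e_i$ wherever $f_i$ is differentiable. Since $e_i$ is continuous, $f_i$ is $C^1$ and $\nabla f_i=e_i$ everywhere.

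Let $L$ be a connected component of a nonempty level set of $f$. It is a component of a level set of $\sigma$, so it is compact and lies in a sphere centered at $0$. It is a $C^1$ submanifold with normal spaces $\Sigma_w$. As in Section 2.2, every vector of $\mathcal H$ lies in some $\Sigma_w$ with $w\in L$.

*Step 2: each $\Sigma_v$ is tiled by chambers.* A *chamber* is the cone generated by the poles of any chain of length $r$. By (11) and Proposition 3, there are finitely many chambers up to isometry. Those contained in $\Sigma_v$ have disjoint interiors, so they are finite in number.

Consider one of them, and a point $y$ in the relative interior of one of its facets. The chain of $y$ has length $r-1$, and $\Sigma_v\subset N(y)$. Take a small $x\in\Sigma_v$ pointing out of the chamber. By Proposition 4, $y+x$ is compatible with $y$. It is not in the span of the facet, so the union of the two chains has length $r$. The corresponding chamber contains the facet and $y+x$. It therefore lies in $\Sigma_v$, on the other side of the facet.

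Let $U$ be the union of the chambers reached from that of $v$ by crossing facets in this way. It is closed, and its boundary in $\Sigma_v$ lies in finitely many subspaces of codimension at least 2. These do not disconnect $\Sigma_v$, so $U=\Sigma_v$. Consequently,
$$y\in\Sigma_v\ \Longrightarrow\ \text{the poles of }y\text{ lie in }\Sigma_v\ \text{ and }\ \Sigma_v\subset N(y). \tag{15}$$

When a facet is crossed, the new pole is determined by its weight. Indeed, (11) prescribes its norm and its scalar products with the poles of the facet, and its side is known. In the coordinates $e_i(v)$, all these chambers thus belong to a countable family which does not depend on $v$.

For $\xi\in\mathbb R^r$, put $\pi_\xi(v)=\sum_i\xi_ie_i(v)$. The continuous map $\sigma\circ\pi_\xi$ takes countably many values on the connected set $\Omega$, so
$$\sigma\circ\pi_\xi\text{ is constant on }\Omega. \tag{16}$$
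By Lemma 3 (see Appendix), $\dim N(\pi_\xi(v))$ is also constant on $\Omega$. We denote it by $r+\nu(\xi)$.

*Step 3: the kernels of the Hessians.* Let $v\in\Omega$ be a point where all the $e_i$ are differentiable. Almost every point has this property. The differential $S_\xi(v)$ of $\pi_\xi$ is the Hessian of $\sum_i\xi_if_i$. It is symmetric and vanishes on $\Sigma_v$, so we regard it as an endomorphism of $T=\Sigma_v^\perp$. Differentiating $v=\sum_if_ie_i$ gives $S_{f(v)}(v)=\mathrm{Id}$.

We claim that, with $y=\pi_\xi(v)$,
$$\ker S_\xi(v)=N(y)\cap T. \tag{17}$$
By (15), this space has dimension $\nu(\xi)$.

Let $x\in\ker S_\xi(v)$. Then $y_s=\pi_\xi(v+sx)=y+o(s)$, and $v+sx\in N(y_s)$ by (15). By (16) and Lemma 3, $\operatorname{dist}(v+sx,N(y))=o(s)$. Since $v\in N(y)$, we get $x\in N(y)$.

Conversely, let $x\in N(y)\cap T$. For small $s$, we have $v'=v+sx\in N(y)\cap\Omega$. Choose $\varepsilon>0$ such that $y+\varepsilon v'$ is compatible with $y$, and $w\in L$ such that $2y+\varepsilon v'\in\Sigma_w$. The poles of $2y+\varepsilon v'$ include those of $y$ and of $y+\varepsilon v'$. So (15) gives $y,v'\in\Sigma_w$, and then $\Sigma_w=\Sigma_{v'}$. Therefore
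$$y=\sum_i\langle y,e_i(v+sx)\rangle\,e_i(v+sx).$$
Differentiating at $s=0$ and projecting onto $T$, we obtain $S_\xi(v)x=0$. This proves (17).

*Step 4: $L$ is isoparametric.* If $r=d$, then $L$ is a point. Otherwise, fix a point of differentiability $v^*$ and put $S^*_\xi=S_\xi(v^*)$.

For $\zeta=f(v)$ with $v\in\Omega$, we have $\pi_\zeta(v)=v$, so $\nu(\zeta)=0$ and $S^*_\zeta$ is invertible. The open set $f(\Omega)$ is connected and $S^*_{f(v^*)}=\mathrm{Id}$. Hence $S^*_\zeta$ is positive definite for all $\zeta\in f(\Omega)$.

At any point of differentiability $v$, and for any real $\lambda$, (17) gives
$$\dim\ker\big(S_\xi(v)-\lambda\,\mathrm{Id}\big)=\nu\big(\xi-\lambda f(v)\big)=\dim\ker\big(S^*_\xi-\lambda S^*_{f(v)}\big).$$
The operators $S_\xi(v)$ and $(S^*_{f(v)})^{-1}S^*_\xi$ are diagonalizable over $\mathbb R$. So they have the same eigenvalues, with the same multiplicities.

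Taking traces, we find $\Delta f_i=\Phi_i(f)$ almost everywhere, where $\Phi_i$ is smooth on $f(\Omega)$. As $\nabla f_i$ is locally Lipschitz, this equation holds in the sense of distributions. Interior elliptic regularity, applied repeatedly (see [9]), shows that $f$ is $C^\infty$.

The description of the eigenvalues therefore holds at every point of $\Omega$. They depend only on $\xi$ and $f(v)$, so they are constant on $L$. Hence $L$ is isoparametric.

*Step 5: conclusion.* The atoms are exactly the vectors $x$ with $\sigma(x)=\mathbf 1_{[0,1]}$. By (16), $\mathcal D$ is a union of leaves. Each leaf meets a fixed section, and by Step 2 this section contains finitely many poles. So the union is finite. □

For connected dictionaries, the second condition is automatic.

**Corollary 1.** *A connected regular dictionary admits an exact shrinkage function if and only if it is a leaf of an isoparametric family. In that case $\kappa(\mathcal D)>1/\sqrt{2d}$, so that $\rho_\tau/\sqrt{2d}$ is exact.*

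**Proof.** A connected finite union of leaves is a single leaf. Conversely, the trace of a leaf is an orbit $X=Wx$. We use standard facts on reflection groups (see [11]).

Let $F$ be the face of $\operatorname{conv}X$ on which $\langle y,\cdot\rangle$ is maximal, with $y\neq0$. Up to the action of $W$, we may assume that $x$ and $y$ are dominant. The vertices of $F$ then form the orbit $W_Jx$, where $J$ is the set of simple roots orthogonal to $y$. Their barycenter $c$ is the projection of $x$ onto $J^\perp$. It is relatively interior to $F$ and equals $c_F$.

A simple root outside $J$ has a non-negative scalar product with each vertex of $F$, since otherwise its reflection would increase $\langle y,\cdot\rangle$. So $c$ is dominant. The face exposed by $c$ then has the vertices $W_{J'}x$, where $J'\supset J$ is the set of simple roots orthogonal to $c$. Their barycenter is again $c$. The two faces share a relative interior point, so they coincide and $F$ is centered.

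The polytope $F-c$ is a product of orbit polytopes of the irreducible factors of $W_J$. Let $k\le r-1$ be the largest rank of a factor, with $k=0$ if $J$ is empty. Each of these polytopes $Q$ has centroid $0$ and dimension at most $k$, so $-Q\subset kQ$ by the Minkowski–Radon inequality. Hence $\operatorname{as}(F)\le k$.

An irreducible reflection group of rank $k$ contains at least $k(k+1)/2$ reflections. By (I1),
$$d\ge r+\frac{k(k+1)}2>\frac{(k+1)^2}2.$$
The bound now follows from (12). □

**Corollary 2.** *The soft thresholding $\rho_\tau$ is exact for a regular dictionary if and only if the dictionary is a finite union of leaves whose trace consists of an orthonormal basis and its opposite.*

**Proof.** By Theorems 1 and 2, we must find the finite dictionaries $X$ with $\kappa(X)=1$. For an orthonormal basis, a face with $k$ vertices is centered and has weight $k$ and asymmetry $k-1$. So $\kappa=1$.

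For any other $X$, the largest scalar product $\mu=\langle\psi,\phi\rangle$ of two distinct atoms is positive. Every other atom has a scalar product at most $2\mu<1+\mu$ with $\psi+\phi$, so $[\psi,\phi]$ is a face. Its weight is $2/(1+\mu)$ and its asymmetry is 1. Propositions 1 and 2 give $\kappa\le1/(1+\mu)<1$. □

## 7. Examples

1. **The plane.** When $d=2$, every face is an atom or a chord, so $\kappa\ge1/2$. Thus $\rho_\tau/2$ is exact for every planar dictionary. Among the finite ones, $\rho_\tau$ is exact only for orthonormal bases. The dictionary made of two short opposite arcs also shows that Theorem 2 fails for manifolds with boundary.

2. **Prescribed singular values.** The real $(n+1)\times n$ matrices with given singular values form a leaf, and $W$ is the group of signed permutations. Take $n\geq2$ and normalize the Frobenius norm to 1.
   - For rank one, $\kappa=1$, and we recover singular value thresholding [3].
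   - For equal singular values, the trace is the vertex set of a cube and $\kappa=n/(2n-2)$. When $n\ge3$, soft thresholding is not exact but $\rho_\tau/2$ is.
   - For singular values proportional to $(1+\varepsilon,1,\dots,1)$, one face is a regular simplex of asymmetry $n-1$, whose weight tends to 1 as $\varepsilon\to0$. So $\kappa\le(1+o(1))/n$, while $d=n(n+1)$. The order $d^{-1/2}$ in Corollary 1 is therefore optimal.

3. **Inhomogeneous families.** For an isoparametric hypersurface of a sphere with four distinct principal curvatures, $r=2$ and $W$ is dihedral of order 8. The trace of either focal manifold is the vertex set of a square, so soft thresholding is exact for it. This includes the families of [8] which are not orbit families of any group. By contrast, when $W$ acts irreducibly and $r\ge3$, the leaves are the orbits of the isotropy representation of a symmetric space (see [18]).

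4. **Continuous translations.** Every leaf has constant principal curvatures along parallel normal fields (see [10]). For a unit speed closed curve $c$, this gives $c'''=-\omega^2c'$ with $\omega$ constant, so the curve is a circle. Now take a normalized trigonometric polynomial with at least two distinct positive frequencies. Its translates and their opposites form a regular dictionary of their span, whose components are not circles. No shrinkage function is exact for it.

## 8. Conclusion and perspectives

In [21], short steps are meant to limit the damage done by badly selected atoms. Theorem 1 says how short they must be for the MPS to solve (1) on every datum. Theorem 2 shows that, for regular dictionaries, this is possible only within isoparametric families. A connected regular dictionary either admits no exact shrinkage function or admits $\rho_\tau/\sqrt{2d}$.

The following questions are left open.

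- Classify the dictionaries with boundary or singularities which have $\kappa>0$. Theorem 1 and Proposition 2 apply to them, but Theorem 2 does not.
- Extend the results to infinite dimension. Our proofs use compactness and an induction on the dimension of the faces.
- Decide whether a regular dictionary on which the MPS nearly minimizes (1) must be close to one described by Theorem 2.

## Appendix A

### A.1. Lemma used in the proof of Proposition 3

**Lemma 2.** *Assume that $\kappa>0$. Let $F$ be a face and let $\varrho\in(0,1]$ satisfy $\|c_G-c_F\|\ge\varrho$ for all faces $G\subsetneq F$. Then*
$$\operatorname{dist}(\chi,F\cap\mathcal D)^2\le\frac{100}{\kappa\varrho^4}\big(1-\langle\chi,q_F\rangle\big)\qquad\forall\chi\in\mathcal D.$$

**Proof.** Write $q=q_F$, $c=c_F$ and $\eta=1-\langle\chi,q\rangle\in[0,2]$. We first bound the distance from $\chi$ to the linear span of $F$.

Let $z$ be a unit vector orthogonal to this span. For $t>0$, put $g(t)=\|q+tz\|_{\mathcal D}-1\ge0$ and choose $\phi_t\in A(q+tz)$. As $t\to0$, the $\phi_t$ accumulate only in $F$. So $g(t)\le t\langle\phi_t,z\rangle=o(t)$.

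Write $q+tz=p+u$ with $p=P_{1/2}(q+tz)$. By (7), $\phi_t\in A(u)$ and $\|u\|_{\mathcal D}\ge1/2$. With $s=\kappa\|u\|_{\mathcal D}$, (4) gives $\|u\|_1\ge s+\langle u-s\phi_t,q\rangle$. We also have $\|u\|_1=\langle u,2p\rangle$ and $\langle q,2p\rangle\le\|q\|_1=\|q\|^2$. Therefore
$$\frac\kappa2\big(1-\langle\phi_t,q\rangle\big)\le\langle u,2p-q\rangle\le2\Big\langle u-\frac q2,\,p-\frac q2\Big\rangle\le\frac12\|u+p-q\|^2=\frac{t^2}2.$$
Testing $q+tz/2$ on $\phi_t$, we obtain
$$g(t)-2g(t/2)\le1-\langle\phi_t,q\rangle\le t^2/\kappa.$$
We divide by $t$ and sum over $t,t/2,t/4,\dots$ to get $g(t)\le2t^2/\kappa$. Hence $t\langle\chi,z\rangle\le\eta+2t^2/\kappa$ for all $t>0$, so $\langle\chi,z\rangle\le\sqrt{8\eta/\kappa}$.

The affine hull of $F$ is the hyperplane $\langle q,\cdot\rangle=1$ of its linear span. The projection $y$ of $\chi$ onto this affine hull thus satisfies
$$\|\chi-y\|^2\le8\eta/\kappa+\eta^2\le10\eta/\kappa.$$

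If $y\in F$, put $y'=y$. Otherwise there is $\lambda\in(0,1)$ such that $y'=c+\lambda(y-c)$ lies in a face $G\subsetneq F$. The vector $n=c_G-c$ is orthogonal to $c$ and to $\chi-y$. From $\langle y',c_G\rangle=\|c_G\|^2$, we get $\langle\chi,n\rangle=\|n\|^2/\lambda$. The inequality $\langle\chi,c_G\rangle\le\|c_G\|^2$ then reads
$$(1/\lambda-1)\|n\|^2\le\eta\|c\|^2.$$
As $\|c\|\le1$ and $\|y'-c\|\le1$, we obtain $\|y-y'\|\le\eta/\varrho^2$ in both cases.

Finally, let $\psi\in A(y')$. It lies in $F$ by (6), and it is an atom nearest to $y'$. So
$$\|\chi-\psi\|\le2\|\chi-y'\|\le2\sqrt{10\eta/\kappa}+2\eta/\varrho^2\le10\varrho^{-2}\sqrt{\eta/\kappa}.\qquad\square$$

### A.2. Lemma used in the proof of Theorem 2

This lemma is a form of the known regularity of sets of positive reach with linear normal cones (see [7,13]). We give a direct proof.

**Lemma 3.** *Let $Y$ and $\delta$ be as in Proposition 4. For $y,y'\in Y$ and $x\in N(y')$,*
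$$\operatorname{dist}(x,N(y))\le\frac{14}\delta\,\|x\|\,\|y-y'\|.$$
*In particular, $\dim N$ is locally constant on $Y$.*

**Proof.** Let $y',y''\in Y$ and let $n\in N(y')$ be a unit vector. By Lemma 1 and Proposition 4,
$$\|y'\pm\delta n-y''\|\ge\|\sigma(y'\pm\delta n)-\sigma(y')\|=\delta.$$
Expanding the square gives
$$|\langle n,y''-y'\rangle|\le\|y''-y'\|^2/(2\delta). \tag{18}$$

Fix $y\in Y$, a unit vector $z\perp N(y)$ and $0<t\le\delta$. Take the poles of $y+tz$ whose weights occur in the chain of $y$, and combine them with the coefficients of $y$. This gives a point $y_t\in Y$ compatible with $y+tz$.

The vector $n_t=y+tz-y_t$ lies in $N(y_t)$, and $\|n_t\|=\|\sigma(y+tz)-\sigma(y)\|\le t$. So $\|y_t-y\|\le2t$. Put $h(t)=\|n_t\|/t$.

Let $y'\in Y$ with $\|y'-y\|\le4t$, and let $n\in N(y')$ be a unit vector. Since $tz=n_t+(y_t-y')-(y-y')$, (18) gives
$$\langle n,z\rangle\le h(t)+26t/\delta. \tag{19}$$
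When $n_t\ne0$, we apply (18) at $y_t$ to $\hat n_t=n_t/\|n_t\|$ and get
$$h(t)\le\langle\hat n_t,z\rangle+2t/\delta. \tag{20}$$

The vector $y_t+\delta\hat n_t$ is compatible with $y_t$, and compatibility is closed. So the cluster points of $\hat n_t$ as $t\to0$ lie in $N(y)$, and (20) shows that $h(t)\to0$.

We now apply (19) at $t/2$, with $y'=y_t$ and $n=\hat n_t$. Together with (20), this yields $h(t)\le h(t/2)+15t/\delta$, which is also true when $n_t=0$. Summing over $t,t/2,\dots$ gives $h(t)\le30t/\delta$.

If $0<\|y'-y\|\le4\delta$, then (19) with $t=\|y'-y\|/4$ gives $\langle n,z\rangle\le14\|y'-y\|/\delta$. The other cases are trivial, and the inequality of the lemma follows. When $\|y-y'\|<\delta/14$, the orthogonal projections between $N(y)$ and $N(y')$ are both injective, so these spaces have the same dimension. □
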